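# Learning Thresholds When Rewards Separate Latent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the threshold learning problem of Zhang, Lin, Zheng, Feng, Teng and Deng. A learner proposes a threshold $\gamma$ and receives an unknown reward $g(\gamma,v)$ if a latent value $v$ clears it. The known $\Omega(1/\varepsilon^3)$ query lower bound uses a reward that is the same for all accepted values. We ask what happens when the reward does depend on the value.

Suppose that $g$ is $\beta$-Hölder smooth in $\gamma$ and that $g(\gamma,v')-g(\gamma,v)\ge\kappa(v'-v)^p$ for $v'\ge v\ge\gamma$. We prove that the query complexity is $\tilde\Theta(\varepsilon^{\rho-3})$, where $\rho=(\beta-1)/\max\{\beta,p-1\}$. The upper bound holds for every value distribution, even when the expected reward is discontinuous. For $p\le\beta+1$ the rate is $\varepsilon^{-2-1/\beta}$, the same as for optimizing a $\beta$-smooth function without censoring. In the online setting, the minimax regret is $\tilde\Theta(T^{(2-\rho)/(3-\rho)})$ for a fixed instance and $\Theta(T^{2/3})$ against an adversary.

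## 1 Introduction

Reserve prices, hiring bars and task requirements all screen agents by a quantity that the decision maker never sees. Zhang et al. [1] model such decisions by an unknown reward function $g(\gamma,v)$ and an unknown distribution of the latent value $v$. In their applications, a higher value usually brings a higher reward:

- In a first-price auction, a bidder with a higher value bids further above the reserve.
- In hiring, a stronger candidate produces more after passing the bar.
- In crowdsourcing, a more willing worker returns better data on the same task.

Under a Lipschitz condition, they show that $\tilde\Theta(1/\varepsilon^3)$ queries are necessary and sufficient to find an $\varepsilon$-optimal threshold. Their hard instance is the posted price $g(\gamma,v)=\gamma$, where a query reveals only one bit. It does not tell us whether the three situations above are equally hard.

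It is not obvious that they are easier. The reward encodes the value, but the encoding is unknown and changes with the threshold. Smoothness of $g$ alone does not help, since the posted price is infinitely smooth. The expected reward also inherits all the roughness of the value distribution.

### 1.1 Our Model and Contribution

**An informal version of our model.** We keep the protocol of [1] and describe the unknown reward by two parameters. The parameter $\beta\ge1$ is its smoothness in the threshold. The parameter $p\ge1$ says that accepted values at distance $x$ give rewards at distance $\Omega(x^p)$. The reward may jump as a function of the value, and the value distribution is arbitrary.

**Our contributions.** We determine the query complexity for all $\beta$ and $p$, up to logarithmic factors (Theorems 4.1 and 4.2). It is polynomially smaller than $1/\varepsilon^3$ whenever $\beta>1$, and it has a phase transition at $p=\beta+1$.

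The main tool is a procedure that recovers the probability of censoring from the *lowest uncensored rewards* (Theorem 3.1). Counting censored queries would cost $1/\varepsilon^2$ queries per threshold. Our procedure pays this price at few thresholds and infers the remaining probabilities by aligning order statistics.

We also determine the minimax regret (Theorems 5.1 and 5.2). The stochastic and adversarial rates, which coincide in [1], are now different.

| Dependence on the value | Queries | Regret, fixed instance | Regret, adversarial |
|---|---|---|---|
| $p\le\beta+1$ | $\varepsilon^{-2-1/\beta}$ | $T^{\frac{\beta+1}{2\beta+1}}$ | $T^{2/3}$ |
| $p>\beta+1$ | $\varepsilon^{-3+\frac{\beta-1}{p-1}}$ | $T^{\frac{2p-\beta-1}{3p-\beta-2}}$ | $T^{2/3}$ |
| None required [1] | $\varepsilon^{-3}$ | $T^{2/3}$ | $T^{2/3}$ |

*Table 1: Tight rates for $\beta$-smooth rewards, up to logarithmic factors. The upper bounds hold for all value distributions. The lower bounds hold for Lipschitz distributions.*

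Our algorithms know the parameters of the class. We bound their queries and regret, but not their running time.

### 1.2 Related Works

The closest work is [1], whose $\tilde O(1/\varepsilon^3)$ and $O(T^{2/3})$ guarantees are the best we know of for our classes. For posted prices, see Kleinberg and Leighton [2] and Paes Leme et al. [3]. Cesa-Bianchi, Gentile and Mansour [4] obtain $\tilde O(\sqrt T)$ regret for second-price auctions, where the payment rule is known. Marla, Xu and Zhou [5] learn reserve prices offline from censored bids.

Feng et al. [6] study first-price reserves with an unknown bid function. They observe that monotonicity makes quantiles of bids correspond to quantiles of values, and they use this to reduce the variance of gradient estimates. We use the same observation, which is also a standard identification device in econometrics [7]. The guarantees in [6] concern stationary points, and the improved ones rely on a separately fitted model of the demand curve. Here learning that curve is the main difficulty. The fact that observations near the edge of a support are unusually informative is familiar from parametric models [8].

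When the expected reward itself is $\beta$-smooth, the optimal regret is $\tilde\Theta(T^{(\beta+1)/(2\beta+1)})$; see Liu, Wang and Singh [9] and, for pricing, Wang, Chen and Simchi-Levi [10]. Those results do not apply to our objective, although we also use local polynomials and bump perturbations.

Technically, we count the occasions on which earlier data fail to determine a new answer, as in KWIK learning [11] and the eluder dimension [12]. Our outer loop is a form of action elimination [13].

## 2 Model

An *instance* is a pair $(g,F)$, where $g:[0,1]^2\to[0,1]$ and $F$ is a distribution on $[0,1]$, identified with its CDF. A query at $\gamma\in[0,1]$ draws a fresh $v\sim F$ and returns only
$$b(\gamma,v)=g(\gamma,v)\mathbf 1_{v\ge\gamma}.$$
Let $U(\gamma)=\mathbb E\,b(\gamma,v)$ and $U^*=\sup_\gamma U(\gamma)$.

An *$(\varepsilon,\delta)$-estimator* for classes $\mathcal G,\mathcal C$ is an adaptive algorithm that, on every instance in $\mathcal G\times\mathcal C$, outputs $\hat\gamma$ with $U(\hat\gamma)\ge U^*-\varepsilon$ with probability at least $1-\delta$. The least number of queries of such an algorithm is $\mathrm{QC}_{\mathcal G,\mathcal C}(\varepsilon,\delta)$. As in [1], $\mathcal C_{\rm ALL}$ contains all distributions and $\mathcal C_{\rm LIP}$ contains those with an $L$-Lipschitz CDF.

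Fix $\beta,p,L\ge1$ and $\kappa\in(0,1]$, and let $k=\lceil\beta\rceil-1$.

**Definition 2.1 (smoothness).** A function $f$ on an interval is *$\beta$-smooth* if $|f^{(i)}|\le L$ for $1\le i\le k$ and $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\beta-k}$. Such a function is $L$-Lipschitz.

**Definition 2.2 (separating rewards).** The class $\mathcal G_{\beta,p}$ consists of the functions $g$ such that $g(\cdot,v)$ is $\beta$-smooth on $[0,v]$ for every $v$, and
$$g(\gamma,v')-g(\gamma,v)\ge\kappa(v'-v)^p\qquad\text{for all }\gamma\le v\le v'.$$

**Example 2.1 (surplus sharing).** An accepted buyer pays the threshold plus a share of her surplus, so $g(\gamma,v)=\gamma+\sigma(v)(v-\gamma)$. The share $\sigma:[0,1]\to[\kappa,1]$ is unknown and nondecreasing. This reward lies in $\mathcal G_{\beta,1}$ for every $\beta$, so our results give $\varepsilon^{-2-o(1)}$ queries. A share of zero gives the posted price, which needs $\Omega(\varepsilon^{-3})$.

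**Example 2.2 (rewards that are flat at the threshold).** For an integer $p$ and $\sigma$ as above, the reward $\gamma+\sigma(v)(v-\gamma)^p$ lies in $\mathcal G_{\beta,p}$ with $L=p!$. Flatness of this kind is typical of equilibrium bids. For instance, two uniform bidders in a first-price auction bid $\gamma+(v-\gamma)^2/(2v)$.

Throughout,
$$\rho=\frac{\beta-1}{\max\{\beta,p-1\}}\in[0,1).$$
Constants may depend on $\beta,p,L,\kappa$. The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$ or $\log T$. We take $\varepsilon\le1/4$ and $\delta\le1/2$. Let $\mathcal P$ be the space of polynomials of degree at most $k$, with $\|P\|=\max_{[0,1]}|P|$.

**Ranks.** For $q\in(0,1]$, let $v(q)=\min\{v:F(v)\ge q\}$ and $Q(\gamma,q)=b(\gamma,v(q))$. A query returns $Q(\gamma,q)$ for a uniformly random *rank* $q$. We extend $Q$ by $0$ for $q\le0$ and by $2$ for $q>1$. Then $Q(\gamma,\cdot)$ is nondecreasing on $\mathbb R$.

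Define the *censoring probability* $a(\gamma)=\Pr[b(\gamma,v)=0]$. Separation gives $g(\gamma,v)>0$ for $v>\gamma$. Hence $F(\gamma-)\le a(\gamma)\le F(\gamma)$, and $a$ is nondecreasing. For $q\in(0,1]$,
$$q<a(\gamma)\ \Rightarrow\ v(q)\le\gamma,\qquad q>a(\gamma)\ \Rightarrow\ v(q)\ge\gamma.\tag{1}$$
In particular, $Q(\cdot,q)$ is $\beta$-smooth on $[0,\gamma]$ whenever $q>a(\gamma)$. Since $U(\gamma)=\int_{a(\gamma)}^1Q(\gamma,q)\,dq$, it follows that for $\gamma<\gamma'$,
$$U(\gamma')\le U(\gamma)+L(\gamma'-\gamma)-\int_{a(\gamma)}^{a(\gamma')}Q(\gamma,q)\,dq.\tag{2}$$

**Fact 2.1.** *Let $\psi\ge0$ be integrable and vanish below $a(\gamma)$. Let $H\subseteq[0,\gamma]$ be an interval of length at most $w$. Then some $P\in\mathcal P$ with $\|P\|\le3L\|\psi\|_1$ satisfies*
$$\Big|\int\psi(q)Q(\gamma',q)\,dq-P(\gamma')\Big|\le Lw^\beta\|\psi\|_1\qquad\text{for all }\gamma'\in H.$$

*Proof.* For $q>a(\gamma)$, the Taylor polynomial of $Q(\cdot,q)$ at the left end of $H$ has norm at most $3L$ and error at most $Lw^\beta$ on $H$. Integrate it against $\psi$. ∎

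Increasing $p$ enlarges $\mathcal G_{\beta,p}$, and $\rho$ is constant for $p\le\beta+1$. **In all upper bound proofs we therefore assume $p\ge\beta+1$**, so that $\rho(p-1)=\beta-1$. A procedure is aborted if it exceeds its stated budget or if an object it must select does not exist. This happens only on its failure event.

## 3 Learning Censoring Probabilities from the Lowest Rewards

In this section we estimate $a$ at many thresholds at once. The next theorem needs two conditions on the thresholds, which we arrange in Section 4.

**Theorem 3.1.** *Let $\varepsilon\le s\le1/2$ and let $K_1\ge1$ be a constant. Let the instance lie in $\mathcal G_{\beta,p}\times\mathcal C_{\rm ALL}$, and let $Z$ be a set of thresholds such that:*

- *(Z1) $a(\gamma')-a(\gamma)\le K_1\frac s\varepsilon(\gamma'-\gamma+\varepsilon)$ for all $\gamma<\gamma'$ in $Z$;*
- *(Z2) every interval of length $\ell$ contains $a(\gamma)$ for at most $2\ell/s+2$ thresholds $\gamma\in Z$.*

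*There is a procedure that makes $\tilde O(\varepsilon^{\rho-3}\log\frac1\delta)$ queries, all in $Z$. With probability at least $1-\delta$, it returns for each $\gamma\in Z$ an interval $I(\gamma)\subseteq[0,1]$ of length at most $s/4$ that contains $a(\gamma)$.*

**High-level ideas.** Sort the positive rewards observed at $\gamma$. The reward at relative position $u$ from the bottom has rank about $a(\gamma)+u$. For $u\le\mu$, this holds to precision $s$ after only about $\mu/s^2$ queries.

The reward of a fixed rank is smooth in the threshold. It can therefore be predicted from nearby thresholds where $a$ is already known, and matching the prediction to the sorted rewards determines $a(\gamma)$.

We try windows $\mu=s,2s,4s,\dots$ until the match succeeds. We show that a window of size $\mu$ fails at only $\tilde O(\varepsilon^{\rho-1}/\mu)$ thresholds, so the same cost bound holds for every window size. Errors propagate through logarithmically many window sizes, so each transfer must lose a factor close to $1$.

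**The procedure.** Given a batch of $m$ queries at $\gamma$, list the positive rewards as $y_1\le y_2\le\cdots$ and pad the list with infinitely many $2$'s. Put $\hat R(u)=y_{\lceil um\rceil}$ for $u>0$ and $\hat R(u)=0$ for $u\le0$. By Lemma A.1, a batch of $\tilde O(\mu\xi^{-2}\log\frac1\delta)$ queries ensures with high probability that
$$Q(\gamma,a(\gamma)+u-\xi)\le\hat R(u)\le Q(\gamma,a(\gamma)+u+\xi)\qquad\text{for all }u\le2\mu.\tag{3}$$

Set
$$J=\lceil\log_2(1/s)\rceil,\qquad\theta=\frac1{200J},\qquad\xi=\theta s,\qquad\mu_j=2^js,\qquad\eta_j=\frac s4-13j\xi.$$
Then $\eta_j\in[s/8,s/4]$ for $0\le j\le J$. A *level-$j$ batch* is a batch just large enough, according to Lemma A.1, for (3) to hold with $\mu=\mu_j$ except with probability $\delta/(|Z|(J+1))$.

Call an instance in $\mathcal G_{\beta,p}\times\mathcal C_{\rm ALL}$ *consistent* if its functions $Q',a'$ satisfy (3) for all batches drawn so far. Let $I(\gamma)$ be the smallest closed interval that contains $a'(\gamma)$ for every consistent instance. These intervals shrink as batches are added.

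> **Sweep.** Visit the thresholds of $Z$ in decreasing order. At $\gamma$, draw batches of levels $j=0,1,2,\dots$ in turn. Stop after the first level $j$ at which $|I(\gamma)|\le\eta_j$.

*Proof of Theorem 3.1.* Work on the event that the true instance is always consistent, which has probability at least $1-\delta$. Then $a(\gamma)\in I(\gamma)$ at all times.

The loop stops by level $J$. Indeed, let $\hat\pi$ be the fraction of positive rewards in the level-$J$ batch. Then $\hat R(u)=2$ exactly when $u>\hat\pi$. Since $\mu_J\ge1$, condition (3) forces $|a'(\gamma)-(1-\hat\pi)|\le\xi$, and $2\xi\le\eta_J$.

It remains to count queries. Say that $\gamma$ *fails level $j$* if the loop at $\gamma$ continues past level $j$. Put $B=\varepsilon^{\rho-1}$.

**Claim 3.1.** *Fix $j<J$ and an interval of length $\mu=\mu_j$. Let $E$ be the set of thresholds that fail level $j$ and have $a(\gamma)$ in this interval. Then $|E|=\tilde O(B)$.*

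Given the claim, $\tilde O(B/\mu_j)$ thresholds receive a level-$(j+1)$ batch, each of size $\tilde O(\mu_js^{-2}\log\frac1\delta)$. Level $0$ costs $\tilde O(s^{-2}\log\frac1\delta)$, because $|Z|=O(1/s)$ by (Z2). The total is $\tilde O(Bs^{-2}\log\frac1\delta)$, which proves the theorem since $s\ge\varepsilon$. ∎

*Proof of Claim 3.1.* Let $\gamma^+=\max E$. By (Z1), the thresholds of $E$ within distance $\varepsilon^\rho$ of $\gamma^+$ have their values of $a$ in an interval of length $2K_1sB$. By (Z2), there are $O(B)$ of them.

Every other threshold has $\gamma^+-\gamma\in(x,2x]$ for one of $O(\log\frac1\varepsilon)$ scales $x\in\{\varepsilon^\rho,2\varepsilon^\rho,4\varepsilon^\rho,\dots\}$. We fix $x$ and count the thresholds at this scale.

**Step 1: a window of ranks.** Put
$$q_1=a(\gamma^+-x),\qquad q_2=a(\gamma^+),\qquad h=\frac{2s}\theta,\qquad\tau=\frac{\theta\kappa\varepsilon^p}4,\qquad d=h\ln\frac1\tau.$$
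All thresholds at this scale have $a(\gamma)\le q_1$. Discard those with $a(\gamma)\ge q_1-d-s$. By (Z2), there are $\tilde O(1)$ of them. Each remaining $\gamma$ satisfies
$$d+s<q_1-a(\gamma)\le q_2-a(\gamma)\le\min\{\mu,\ 3K_1sx/\varepsilon\}.\tag{4}$$
We may assume that some threshold remains. Define
$$\psi_0(q)=\exp\big(-\operatorname{dist}(q,[q_1,q_2])/h\big),\qquad\psi=\max\{\psi_0-\tau,0\}.$$
The support of $\psi$ is $[q_1-d,q_2+d]$. So (4) gives $\|\psi\|_1\le\min\{2,6K_1sx/\varepsilon\}$.

For a remaining $\gamma$, let $dQ_\gamma$ be the Stieltjes measure of $Q(\gamma,\cdot)$, which has total mass $2$. Put
$$V_\gamma=\int\psi_0\,dQ_\gamma,\qquad\Phi_\gamma(t)=\int\psi(q)\,Q(\gamma,q+t)\,dq.$$
By (1), ranks in $(a(\gamma),q_1)$ have values in $[\gamma,\gamma^+-x]$. Ranks above $q_2$ either have value at least $\gamma^+$ or have $Q=2$. Separation therefore gives
$$V_\gamma\ge dQ_\gamma([q_1,q_2])\ge\kappa x^p.\tag{5}$$

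The derivative of $\Phi_\gamma$ at $t$ is $\int\psi(q-t)\,dQ_\gamma(q)$. For $|t|\le s$, the ratio $\psi_0(q-t)/\psi_0(q)$ lies in $[e^{-\theta/2},e^{\theta/2}]$. Replacing $\psi_0$ by $\psi$ lowers the integral by at most $2\tau\le\theta V_\gamma/2$. Hence
$$(1-\theta)V_\gamma\le\frac{d\Phi_\gamma}{dt}(t)\le(1+\theta)V_\gamma\qquad\text{for }|t|\le s.\tag{6}$$
Thus $\Phi_\gamma$ is almost linear, however irregular $Q(\gamma,\cdot)$ may be.

**Step 2: comparing consistent instances.** Let $\gamma$ be a remaining threshold whose level-$j$ batch has been drawn. Let $Q',a'$ belong to a consistent instance, and put $\Psi'(\gamma)=\int\psi(q)Q'(\gamma,q)\,dq$. For $|t|\le s/4$ we have
$$\begin{aligned}a'(\gamma)\le a(\gamma)-t\ &\Rightarrow\ \Psi'(\gamma)\ge\Phi_\gamma(t-2\xi),\\ a'(\gamma)\ge a(\gamma)-t\ &\Rightarrow\ \Psi'(\gamma)\le\Phi_\gamma(t+2\xi).\end{aligned}\tag{7}$$
For the first implication, take $q$ in the support of $\psi$ and let $u=q+t-a(\gamma)-\xi$. Then $u\le2\mu$ by (4). Applying (3) to both instances gives
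$$Q(\gamma,q+t-2\xi)\le\hat R(u)\le Q'\big(\gamma,\,q+t+a'(\gamma)-a(\gamma)\big)\le Q'(\gamma,q).$$
Now integrate against $\psi$. The second implication follows in the same way with $u=q+t-a(\gamma)+\xi$.

**Step 3: each failure produces a polynomial.** Cut $[\gamma^+-2x,\gamma^+-x)$ into $\tilde O(B)$ cells of length at most
$$w=\frac{\kappa\theta}{12K_1L}\cdot\frac xB.$$
Since $x\ge\varepsilon^\rho$ and $p\ge\beta+1$,
$$x^{p-1-\beta}\ge\varepsilon^{\rho(p-1-\beta)}=\varepsilon^{\beta-1-\rho\beta}=B^{-\beta}/\varepsilon.$$
Together with (5), this gives, for every remaining $\gamma$,
$$2Lw^\beta\|\psi\|_1\le\kappa\theta s\,x^{\beta+1}B^{-\beta}/\varepsilon\le\xi\kappa x^p\le\xi V_\gamma.\tag{8}$$

Let $\gamma_0>\gamma_1>\dots>\gamma_n$ be the remaining thresholds in one cell. Fix $i\ge1$ and consider the moment when $\gamma_i$ fails level $j$. Then $|I(\gamma_i)|>\eta_j$. Each $\gamma_l$ with $l<i$ has already stopped at a level above $j$, so $|I(\gamma_l)|\le\eta_{j+1}$.

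Since $a(\gamma_i)\in I(\gamma_i)$, there are two consistent instances and numbers $t_1\le0\le t_2$ with $t_2-t_1=\eta_j$ such that
$$a'(\gamma_i)\le a(\gamma_i)-t_2,\qquad a''(\gamma_i)\ge a(\gamma_i)-t_1.$$
Let $D=\Psi'-\Psi''$. By (7) and (6),
$$D(\gamma_i)\ge(\eta_j-4\xi)(1-\theta)V_{\gamma_i}\ge(\eta_j-5\xi)V_{\gamma_i}.$$

For $l<i$, write $I(\gamma_l)=[a(\gamma_l)-t_4,\ a(\gamma_l)-t_3]$ with $t_3\le0\le t_4$. By (7), both $\Psi'(\gamma_l)$ and $\Psi''(\gamma_l)$ lie between $\Phi_{\gamma_l}(t_3-2\xi)$ and $\Phi_{\gamma_l}(t_4+2\xi)$. By (6),
$$|D(\gamma_l)|\le(\eta_{j+1}+4\xi)(1+\theta)V_{\gamma_l}\le(\eta_{j+1}+5\xi)V_{\gamma_l}.$$

Moreover, $a'(\gamma_0)$ and $a''(\gamma_0)$ are at most $a(\gamma_0)+s<q_1-d$. This is where we use the decreasing order of the sweep. Fact 2.1 therefore applies to both instances on $[\gamma_n,\gamma_0]$. By (8), it gives $P_i\in\mathcal P$ with $\|P_i\|\le12L$ and $|P_i(\gamma_l)-D(\gamma_l)|\le\xi V_{\gamma_l}$ for all $l$.

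Put $\zeta=\eta_{j+1}+6\xi\le s$. Then $\eta_j-6\xi=\zeta+\xi\ge(1+\theta)\zeta$, so
$$|P_i(\gamma_l)|\le\zeta V_{\gamma_l}\quad(l<i),\qquad P_i(\gamma_i)\ge(1+\theta)\zeta V_{\gamma_i}.$$

**Step 4: counting.** The weights $\zeta V_{\gamma_l}$ do not depend on $i$ and are at least $\kappa\varepsilon^{p+1}/8$. Lemma A.2 gives $n=O(\theta^{-(k+1)}\log\frac1\varepsilon)=\tilde O(1)$. Summing over cells and scales proves the claim. ∎

## 4 Tight Query Complexity for Separating Rewards

### 4.1 Separating reward function and general value distribution

We first estimate utilities on a set of thresholds that are already known to be about equally good. By (2), little reward can be censored between two such thresholds. This observation takes the place of any assumption on $F$.

**Lemma 4.1.** *Let $K$ be a constant. Let $A$ be a set of at most $K/\varepsilon$ thresholds whose utilities differ by at most $K\varepsilon$. With $\tilde O(\varepsilon^{\rho-3}\log\frac1\delta)$ queries, all in $A$, one can estimate $U$ on all of $A$ within $9\varepsilon$, with probability at least $1-\delta$.*

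*Proof.* We use $\mathrm{poly}(1/\varepsilon)$ batches and sweeps. Give each a failure probability of $\delta/\mathrm{poly}(1/\varepsilon)$, and assume that all of them succeed.

**Step 1: the precision needed at each threshold.** At each $\gamma\in A$, draw $\tilde O(\varepsilon^{-1}\log\frac1\delta)$ queries. Lemma A.1, with $\mu=u$ and $\xi=u/2$, gives
$$Q(\gamma,a(\gamma)+u/2)\le\hat R(u)\le Q(\gamma,a(\gamma)+2u)$$
for all $u\le2$ in $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$.

Let $s=s(\gamma)$ be the first member of this sequence with $s\hat R(4s)\ge\varepsilon$. Since $\hat R(u)=2$ for $u>1$, we have $s\le1/2$. Moreover,
$$Q(\gamma,a(\gamma)+8s)\ge\varepsilon/s,\qquad s\,Q(\gamma,a(\gamma)+s)\le2\varepsilon.\tag{9}$$
The second inequality is trivial if $s=\varepsilon$, and otherwise follows from the minimality of $s$.

Let $A_s=\{\gamma\in A:s(\gamma)=s\}$. For $\gamma<\gamma'$ in $A_s$, (2) and (9) give
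$$\big(a(\gamma')-a(\gamma)-8s\big)\frac\varepsilon s\le L(\gamma'-\gamma)+K\varepsilon.$$
So every subset of $A_s$ satisfies (Z1) with $K_1=L+K+8$.

**Step 2: the censoring probabilities.** Treat each $A_s$ separately, using a fresh run of Theorem 3.1 for each sweep. First sweep the smallest and largest elements.

Call two consecutive swept thresholds $\gamma<\gamma'$ an *open pair* if some element of $A_s$ lies strictly between them and $\max I(\gamma')-\min I(\gamma)>s$. While open pairs exist, take the median of the elements inside each open pair, and sweep the set of these medians. This ends after $O(\log\frac1\varepsilon)$ sweeps.

Each sweep satisfies (Z2). Indeed, the ranges $[a(\gamma),a(\gamma')]$ of the open pairs have disjoint interiors and lengths above $s/2$. An interval of length $\ell$ therefore meets at most $2\ell/s+2$ of them.

For $\gamma\in A_s$, let $\alpha(\gamma)=\max I(\gamma')$, where $\gamma'$ is the smallest swept threshold with $\gamma'\ge\gamma$. Since no open pair remains and $a$ is nondecreasing,
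$$a(\gamma)\le\alpha(\gamma)\le\min\{a(\gamma)+s,1\}.$$

**Step 3: the utilities.** Cut $[0,1]$ into $O(\varepsilon^{-1/\beta})$ cells of length at most $(\varepsilon/L)^{1/\beta}$. In each cell, scan $A$ from left to right. Make $\gamma$ an *anchor* if some $P\in\mathcal P$ with $\|P\|\le6L$ has $|P|\le4\varepsilon$ at all earlier anchors of the cell and $|P(\gamma)|\ge6\varepsilon$. By Lemma A.2, each cell has $O(\log\frac1\varepsilon)$ anchors.

Query each anchor $z$ a total of $\tilde O(\varepsilon^{-2}\log\frac1\delta)$ times. This is within budget, because $1/\beta\le1-\rho$. By the DKW inequality [14], the empirical CDF of the rewards at $z$ is uniformly $\varepsilon$-accurate. The $L^1$ distance between quantile functions equals that between CDFs. So the empirical quantile function $\hat Q_z$ satisfies $\int_0^1|\hat Q_z(q)-Q(z,q)|\,dq\le\varepsilon$.

Fix $\gamma\in A$, and put $\alpha=\alpha(\gamma)$ and $W(z)=\int_\alpha^1Q(z,q)\,dq$. By (9), $0\le U(\gamma)-W(\gamma)\le2\varepsilon$. By Fact 2.1, some $P\in\mathcal P$ with $\|P\|\le3L$ is within $\varepsilon$ of $W$ on the part of the cell up to $\gamma$.

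Choose any $\hat P\in\mathcal P$ with $\|\hat P\|\le3L$ and
$$\Big|\hat P(z)-\int_\alpha^1\hat Q_z(q)\,dq\Big|\le2\varepsilon\qquad\text{for all anchors }z\le\gamma\text{ of the cell}.$$
The polynomial $P$ is one such choice. Thus $|\hat P-P|\le4\varepsilon$ at these anchors, and the anchor rule gives $|\hat P(\gamma)-P(\gamma)|\le6\varepsilon$. Hence $|\hat P(\gamma)-U(\gamma)|\le9\varepsilon$. ∎

The constant $K$ affects only the cost in Lemma 4.1, so the lemma can be iterated.

**Theorem 4.1.** *For all $\beta,p\ge1$,*
$$\mathrm{QC}_{\mathcal G_{\beta,p},\mathcal C_{\rm ALL}}(\varepsilon,\delta)\le\tilde O\Big(\varepsilon^{\rho-3}\log\frac1\delta\Big).$$

*Proof.* Write $\varepsilon_0$ for the target accuracy. Initially, all multiples of $\varepsilon_0/(2L)$ in $[0,1]$ are *active*. Let $\gamma^\circ$ be the best of them and let $U^\circ=U(\gamma^\circ)$. By (2), $U^\circ\ge U^*-\varepsilon_0/2$.

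Run phases $\Delta=1,\frac12,\frac14,\dots$ while $\Delta>\varepsilon_0/2$. The invariant at the start of a phase is that $\gamma^\circ$ is active and every active threshold has utility at least $U^\circ-\Delta$.

In phase $\Delta$, put $\varepsilon=\Delta/128$ and $\nu=9\varepsilon$. Cut $[0,1]$ into $\lceil L/\nu\rceil$ equal bins. Lemma 4.1, with $K=128+L$, evaluates one active threshold from each bin within $\nu$.

First evaluate the leftmost active threshold of each bin, and let $\hat U^*$ be the largest estimate. By (2),
$$U^\circ-2\nu\le\hat U^*\le U^\circ+\nu.$$
Call an evaluated threshold *high* if its estimate is at least $\hat U^*-3\nu$, and *low* otherwise. Deactivate every bin whose leftmost active threshold is low.

In every other bin, use binary search to find a high threshold whose next active threshold in the bin is low or does not exist. Deactivate the part of the bin to its right. The searches run in parallel and need $O(\log\frac1{\varepsilon_0})$ calls to Lemma 4.1.

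Any evaluated $\gamma\le\gamma^\circ$ in the bin of $\gamma^\circ$ has an estimate of at least $U^\circ-2\nu$, so it is high. Thus $\gamma^\circ$ stays active. Every survivor lies weakly to the left of a high threshold in its bin. By (2), its utility is at least
$$\hat U^*-5\nu\ge U^\circ-7\nu\ge U^\circ-\Delta/2.$$
This preserves the invariant.

At the end, output any active threshold. There are $O(\log^2\frac1{\varepsilon_0})$ calls to Lemma 4.1 in total. Dividing $\delta$ among them completes the proof. ∎

### 4.2 Lower Bound

The exponent in Theorem 4.1 is optimal on both sides of the phase transition.

**Theorem 4.2.** *For all $\beta,p\ge1$ there are $L_0,\kappa_0>0$ with the following property. If $L\ge L_0$, $\kappa\le\kappa_0$, $\delta\le1/16$ and $\varepsilon$ is small enough, then*
$$\mathrm{QC}_{\mathcal G_{\beta,p},\mathcal C_{\rm LIP}}(\varepsilon,\delta)\ge\Omega\Big(\varepsilon^{\rho-3}\log\frac1\delta\Big).$$
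*This holds even if the reward is also required to increase in $\gamma$.*

**High-level ideas.** As in [1], we raise a bump on a plateau of the utility by perturbing $F$. That perturbation alone would now be visible from lower thresholds. We therefore perturb $g$ as well, so that thresholds outside the bump see exactly the original reward distribution.

Inside the bump, an extra mass of order $\varepsilon$ is accepted. We blend it into the lowest $\ell$ of the accepted mass, where detecting it takes $\ell/\varepsilon^2$ queries. Smoothness links $\ell$ to the width $w$ of the bump. The two regimes correspond to a constant $\ell$ and to the smallest possible $w$.

*Proof.* Choose
$$(r,\ell,w)=\begin{cases}(1,\ 1/2,\ \varepsilon^{1/\beta})&\text{if }p\le\beta+1,\\(p,\ \varepsilon^\rho/2,\ \varepsilon)&\text{if }p>\beta+1.\end{cases}$$
For small $\varepsilon$ we have $\varepsilon\le w\le\ell\le1/2$. In both cases $\ell/(w\varepsilon^2)=\varepsilon^{\rho-3}/2$.

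**The instances.** Fix three $C^\infty$ functions:

- a nonzero $\phi\ge0$ supported in $(0,1)$, with $|\phi'|\le1/2$ and hence $\phi\le1/4$;
- a nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $|\chi'|\le2$;
- a function $c_0$ on $[0,1]$ with $c_0'\ge\frac14$ and $c_0(\gamma)\le\min\{\frac34,\frac1{4(1-\gamma)}\}$, which equals $\frac1{4(1-\gamma)}$ on $[0,\frac12]$.

Let $H_i=[z_i,z_i+w)$, for $1\le i\le n=\lfloor1/(4w)\rfloor$, be disjoint subintervals of $[\frac14,\frac12]$. Put $\phi_i(\gamma)=\varepsilon\phi((\gamma-z_i)/w)$ and $\phi_0=0$. For a small constant $\lambda\le1/8$ and $0\le i\le n$, define
$$F_i(v)=v-\phi_i(v),\qquad u_i(\gamma,q)=q-\gamma+\phi_i(\gamma)\,\chi\Big(\frac{q-\gamma}\ell\Big),$$
$$c(\gamma)=c_0(\gamma)-\frac{\lambda(1-\gamma)^r}{r+1},\qquad g_i(\gamma,v)=c(\gamma)+\lambda\,u_i\big(\gamma,F_i(v)\big)^r\quad(\gamma\le v).$$

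**Membership in the classes.** The density of $F_i$ lies in $[\frac12,\frac32]$. We have $\partial_qu_i\in[1-\frac\varepsilon{2\ell},1]\subseteq[\frac12,1]$. As $q$ runs from $F_i(\gamma)$ to $1$, the function $u_i$ increases from $0$ to $1-\gamma$. Hence $g_i\in[\frac18,1]$, and
$$g_i(\gamma,v')-g_i(\gamma,v)\ge\lambda\Big(\frac{v'-v}4\Big)^r\ge\lambda4^{-p}(v'-v)^p.$$

For smoothness, fix $v$, put $q=F_i(v)$, and let $f(\gamma)=u_i(\gamma,q)^r$ on $[0,v]$. This function is $C^{k+1}$, because $r=1$ or $r>k+1$. Outside the set $S=\{\gamma\in H_i:q-\gamma\le\ell\}$ it equals $(q-\gamma)^r$, whose first $k+1$ derivatives are bounded.

On $S$, we claim that $|f^{(m)}|=O(1+w^{\beta-m})$ for $1\le m\le k+1$. For $r=1$, this follows from $\varepsilon=w^\beta$ and $w\le\ell$. In the other case, $0\le u_i\le\ell$ and $|\partial_\gamma^mu_i|=O(\varepsilon^{1-m})$ on $S$. The chain rule then gives
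$$|f^{(m)}|=O\Big(\sum_{l=1}^m\ell^{p-l}\varepsilon^{l-m}\Big)=O(\ell^{p-1}\varepsilon^{1-m})=O(w^{\beta-m}).$$

So the first $k$ derivatives of $f$ are bounded. Since $S$ has length at most $w$,
$$|f^{(k)}(x)-f^{(k)}(y)|=O\big(|x-y|+w^{\beta-k-1}\min\{w,|x-y|\}\big)=O(|x-y|^{\beta-k}).$$
All constants are independent of $\varepsilon$, $i$ and $v$. Thus $g_i\in\mathcal G_{\beta,p}$ for suitable $L_0,\kappa_0$. Since $c_0'\ge\frac14$, the reward also increases in $\gamma$ when $\lambda$ is small enough.

**The feedback.** In instance $i$, a query at $\gamma$ returns $0$ with probability $\gamma-\phi_i(\gamma)$. Otherwise it returns $c(\gamma)+\lambda u^r$, where $u$ has sub-probability density $1/\partial_qu_i$ on $[0,1-\gamma]$.

If $\gamma\notin H_i$, this density is $1$, and the feedback is distributed as in instance $0$. If $\gamma\in H_i$, the density lies in $[1,1+\varepsilon/\ell]$ on $[0,\ell]$ and equals $1$ elsewhere. Bounding KL divergence by $\chi^2$ divergence, the feedback laws satisfy
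$$\mathrm{KL}(\mathbb P_0^\gamma\,\|\,\mathbb P_i^\gamma)\le\Big(8\varepsilon^2+\frac{\varepsilon^2}\ell\Big)\mathbf 1_{\gamma\in H_i}\le\frac{5\varepsilon^2}\ell\mathbf 1_{\gamma\in H_i}.$$

The base utility is $U_0(\gamma)=c_0(\gamma)(1-\gamma)\le\frac14$, with equality on $[0,\frac12]$. We have $U_i=U_0$ outside $H_i$. Inside $H_i$, the extra accepted mass earns at least $\frac18$, so $U_i\ge U_0+\phi_i/8$. With $c_1=\max\phi/16$, a $(c_1\varepsilon,\delta)$-estimator must therefore output a point of $H_i$ in instance $i$ with probability at least $1-\delta$.

**Testing.** Run such an estimator, with $N$ queries, on instance $0$. At most one index has $\mathbb P_0(\hat\gamma\in H_i)>\frac12$. Among the other indices, some $H_i$ receives at most $N/(n-1)$ queries in expectation.

Apply the chain rule for KL divergence, and then data processing for the event $\{\hat\gamma\notin H_i\}$. This gives
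$$\frac N{n-1}\cdot\frac{5\varepsilon^2}\ell\ \ge\ \frac12\ln\frac1\delta-\ln2\ \ge\ \frac14\ln\frac1\delta.$$
Hence $N=\Omega\big(\frac\ell{w\varepsilon^2}\log\frac1\delta\big)$. Rescaling $\varepsilon$ by $c_1$ completes the proof. ∎

## 5 Online Learning

The learner now plays thresholds $\gamma_1,\dots,\gamma_T$. Round $t$ uses an instance $(g_t,F_t)$ with utility $U_t$, and the regret is
$$\sup_\gamma\ \mathbb E\sum_{t=1}^T\big(U_t(\gamma)-U_t(\gamma_t)\big).$$
In the lower bounds, $L$ is a large enough constant and $\kappa$ a small enough constant, as in Theorem 4.2.

**Theorem 5.1.** *If the instance is the same in every round, the minimax regret over $\mathcal G_{\beta,p}\times\mathcal C_{\rm ALL}$ is $\tilde\Theta(T^{(2-\rho)/(3-\rho)})$. The lower bound also holds over $\mathcal G_{\beta,p}\times\mathcal C_{\rm LIP}$.*

*Proof.* Run the algorithm of Theorem 4.1 with $\varepsilon_0=T^{-1/(3-\rho)}$ and $\delta=1/T$, and play its output in any remaining rounds. Phase $\Delta$ makes $\tilde O(\Delta^{\rho-3})$ queries. All of them are at active thresholds, so each loses at most $\Delta+\varepsilon_0/2\le2\Delta$. The regret is at most $\tilde O(\varepsilon_0^{\rho-2})+T\varepsilon_0+1$, which is the stated rate.

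Conversely, suppose that an algorithm has regret at most $R$ on every instance. By Markov's inequality, returning a uniformly random played threshold gives a $(16R/T,1/16)$-estimator with $T$ queries. Theorem 4.2 then gives $R=\Omega(T^{(2-\rho)/(3-\rho)})$. ∎

The improvement relies on observing the same reward function exactly in every round. A random additive shift in each round is enough to remove it.

**Theorem 5.2.** *If an adversary chooses $(g_t,F_t)\in\mathcal G_{\beta,p}\times\mathcal C_{\rm ALL}$ in each round, the minimax regret is $\Theta(T^{2/3})$ for all $\beta$ and $p$. The lower bound holds for an oblivious adversary with a fixed distribution in $\mathcal C_{\rm LIP}$.*

*Proof.* Rewards in $\mathcal G_{\beta,p}$ are right-Lipschitz. Theorem 5.1 of [1] gives $O(T^{2/3})$ adversarial regret for right-Lipschitz rewards and arbitrary distributions.

For the lower bound, take $F_i$ and $c$ from Section 4.2 with $r=1$ and $w=\varepsilon$. Let $X_t$ be independent with CDF $G(x)=(2x+\frac23)^2$ on $[-\frac13,\frac16]$. They have mean zero, and $\sqrt G$ is $2$-Lipschitz on $\mathbb R$. In environment $i$, use $F_t=F_i$ and
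$$g_t(\gamma,v)=c(\gamma)+\lambda\big(F_i(v)-\gamma+X_t\big).$$
For small $\varepsilon$, each $g_t$ takes values in $[\frac18,1]$ on $\{\gamma\le v\}$. Its derivatives in $\gamma$ do not involve the bump, and its slope in $v$ is at least $\lambda/2$. So $g_t\in\mathcal G_{\beta,1}\subseteq\mathcal G_{\beta,p}$.

The feedback at $\gamma$ is $0$ with probability $\gamma-\phi_i(\gamma)$. Otherwise it is $c(\gamma)+\lambda y$, where $y$ has sub-probability density
$$f_i(y)=G\big(y+\phi_i(\gamma)\big)-G(y-1+\gamma).$$
This law agrees with that of environment $0$ unless $\gamma\in H_i$. In that case $\gamma\le\frac12$, so the second term vanishes wherever $f_i\ne f_0$. Therefore
$$\int\frac{(f_i-f_0)^2}{f_i}\,dy\le4\int\Big(\sqrt{G(y+\phi_i(\gamma))}-\sqrt{G(y)}\Big)^2dy\le16\varepsilon^2.$$
Including the atom at zero, the KL divergence per query is $O(\varepsilon^2)\mathbf 1_{\gamma\in H_i}$.

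After averaging over $X_t$, the base utility $U_0$ is as in Section 4.2. Again $U_i=U_0$ outside $H_i$ and $U_i\ge U_0+\phi_i/8$ inside. There are $\Theta(1/\varepsilon)$ intervals, so the same testing argument shows that accuracy $c_1\varepsilon$ needs $\Omega(\varepsilon^{-3})$ queries. The conversion in the proof of Theorem 5.1 then gives regret $\Omega(T^{2/3})$. ∎

## Appendix A: Basic Math

### A.1 Concentration of the lowest rewards

**Lemma A.1.** *There is an absolute constant $C$ with the following property. If $0<\xi\le\mu$ and $m\ge C\mu\xi^{-2}\log\frac{2\mu}{\xi\delta}$, then a batch of $m$ queries satisfies (3) with probability at least $1-\delta$.*

*Proof.* Write $a=a(\gamma)$, and let $N(u)$ be the fraction of sampled ranks in $(a,a+u]$. Its mean is $\min\{u,1-a\}$ and its variance is at most $u/m$.

Apply Bernstein's inequality, with deviation $\xi/4$, at the multiples of $\xi/4$ in $[0,4\mu]$. By a union bound and monotonicity, with probability at least $1-\delta$,
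$$|N(u)-\min\{u,1-a\}|<\xi\qquad\text{for all }u\in[0,3\mu].$$
Almost surely, the positive rewards are exactly those of rank above $a$.

The upper inequality in (3) is trivial if $u\le0$ or $a+u+\xi>1$. Otherwise $N(u+\xi)>u$, so at least $\lceil um\rceil$ positive rewards have rank at most $a+u+\xi$.

The lower inequality is trivial if $u<\xi$. Otherwise $N(u-\xi)<u$, so $y_{\lceil um\rceil}$ either has rank above $a+u-\xi$ or is a padding entry. ∎

### A.2 A counting lemma for polynomials

**Lemma A.2.** *Let $0<\theta<1$ and $0<\sigma\le M$. Let $\gamma_1,\dots,\gamma_n\in[0,1]$ have weights $c_1,\dots,c_n\ge\sigma$. Suppose that for each $i$ some $P_i\in\mathcal P$ satisfies*
$$\|P_i\|\le M,\qquad|P_i(\gamma_l)|\le c_l\ \ (l<i),\qquad|P_i(\gamma_i)|\ge(1+\theta)c_i.$$
*Then $n\le(k+1)(4/\theta)^{k+1}\ln(M/\sigma)$.*

*Proof.* Let $\mathcal K_i=\{P\in\mathcal P:\|P\|\le M,\ |P(\gamma_l)|\le c_l\text{ for all }l\le i\}$. These are symmetric convex bodies of dimension $k+1$.

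Let $P^*$ maximize $P(\gamma_i)$ over $\mathcal K_{i-1}$, so that $P^*(\gamma_i)\ge(1+\theta)c_i$. The set $(1-\frac\theta4)P^*+\frac\theta4\mathcal K_{i-1}$ lies in $\mathcal K_{i-1}$. Each of its members has value at least $(1-\frac\theta2)(1+\theta)c_i>c_i$ at $\gamma_i$, so the set is disjoint from $\mathcal K_i$. Hence
$$\operatorname{vol}\mathcal K_i\le\big(1-(\theta/4)^{k+1}\big)\operatorname{vol}\mathcal K_{i-1}.$$
Since $\mathcal K_n\supseteq(\sigma/M)\mathcal K_0$, comparing volumes gives the bound. ∎
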